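# Integrality of the rectangle-segmentation problem beyond binary matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study decompositions of a nonnegative integer matrix into as few binary matrices as possible, each supported on a rectangle. Kalinowski proved that the linear relaxation has no integrality gap for binary input. We prove this whenever every contiguous $2\times2$ submatrix contains a zero or has equal diagonal sums. The dual problem then has an optimal solution with values in $\{0,\pm1\}$. The condition is sharp: every other $2\times2$ pattern causes a gap in some matrix in which it is the only exception. For arbitrary nonnegative integer matrices, we bound the difference of the two optima by the sum of the smallest entries of the exceptional submatrices, and we bound their ratio logarithmically in the size of the matrix.

MSC: 90C27, 90C46

## 1 Introduction

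A radiation field that is shaped by rectangular apertures leads to the problem of writing a nonnegative integer $m\times n$ matrix $A$ as a sum of few binary matrices with rectangular support. Let $\tau(A)$ be the least number of summands, and let $\tau^*(A)$ be the value of the linear relaxation. Engel [2] showed that the two values agree for matrices with two rows, but not in general. For binary $A$, the number $\tau(A)$ is given by the classical formula for partitioning a rectilinear polygon into rectangles [3, 6, 7]. Kalinowski [4] matched this formula with a dual solution and so proved $\tau(A)=\tau^*(A)$ in the binary case.

We extend Kalinowski's theorem to matrices with arbitrarily large entries. Call a contiguous submatrix $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ a *defect* if its entries are positive and $a+d\ne b+c$. A binary matrix has no defects. Our main result (Theorem 3) is that a nonnegative integer matrix without defects has no integrality gap, and has an optimal dual solution with values in $\{0,\pm1\}$. No further $2\times2$ pattern can be allowed (Theorem 6). For every nonnegative integer matrix we also prove
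$$\tau(A)\leqslant\tau^*(A)+\sum_{Q\text{ a defect}}\min Q,$$
and, for $m,n\geqslant2$,
$$\tau(A)\leqslant14\,\lceil\log_2\min\{m,n\}\rceil\;\tau^*(A)$$
(Theorems 4 and 5). Engel's result on two rows is not a special case of these statements. Whether $\tau/\tau^*$ is bounded by an absolute constant is left open.

## 2 Notation and problem formulation

The positions $u=(i,j)$ of $A$ are called *cells*, and $P=\{u : a_u>0\}$ is the *support*. A *rectangle* is a set of cells $R=[k_1,k_2]\times[l_1,l_2]$, and $\mathbf 1_R$ is its indicator matrix. We consider the following problems, in which $R$ runs over the rectangles contained in $P$.

**RSP.** Minimize $\sum_R x_R$ subject to $A=\sum_R x_R\mathbf 1_R$ with integers $x_R\geqslant0$.

**RSP-Relax.** The same problem with real $x_R\geqslant0$.

**RSP-Dual.** Maximize $\sum_{u\in P}a_uy_u$ subject to $\sum_{u\in R}y_u\leqslant1$ for all $R$.

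The value of the first problem is $\tau(A)$, and the common value of the other two is $\tau^*(A)$. The latter is also defined for nonnegative real matrices. Our starting point is the following result.

**Theorem 1** ([4])**.** *If $A$ is binary, then $\tau(A)=\tau^*(A)$, and **RSP-Dual** has an optimal solution with values in $\{0,\pm1\}$.*

We do not use Theorem 1, or the polygon formula behind it, in our proofs. Instead we count small subrectangles. A *link* is a rectangle with two cells. It is *horizontal* if the cells lie in one row, and *vertical* otherwise. A *block* is a $2\times2$ rectangle. Every rectangle satisfies Euler's relation
$$\#\text{cells}-\#\text{links}+\#\text{blocks}=1.\tag{1}$$
A *bend* is a pair $\{e,f\}$ of a horizontal link $e$ and a vertical link $f$ with a common cell, called the *pivot*. Every bend lies in exactly one block. Within a block, each of the two horizontal links forms a bend with each of the two vertical links. For a link or block $X$, let $\mu(X)$ be the smallest entry of $A$ on $X$.

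A block $Q$ with entries $\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ is *additive* if $a+d=b+c$. So a defect is a non-additive block with $\mu(Q)>0$. Besides the binary matrices, the matrices without defects include all those with $a_{ij}=(\alpha_i+\beta_j)\varepsilon_{ij}$, where the $\alpha_i,\beta_j$ are nonnegative integers and $(\varepsilon_{ij})$ is any binary matrix.

For an additive block $Q$, let $w_Q$ take the values $0$, $c-a$, $a$, $b$ on the upper, lower, left and right link, respectively. Then
$$a_u=w_Q(e)+w_Q(f)\qquad\text{for every bend }\{e,f\}\text{ in }Q\text{ with pivot }u.\tag{2}$$

Let $B$ be a nonnegative real matrix. A *profile* of $B$ consists of numbers $p_e\geqslant0$ for the links and $z_Q\geqslant0$ for the blocks such that
$$p_e\leqslant b_u\qquad\text{for }u\in e,\tag{3}$$
$$p_e+p_f-b_u\leqslant z_Q\qquad\text{for every bend }\{e,f\}\text{ in }Q\text{ with pivot }u.\tag{4}$$
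Its *value* is $\sum_ub_u-\sum_ep_e+\sum_Qz_Q$.

**Lemma 1.** *Let $B=\sum_Rx_R\mathbf 1_R$ with $x_R\geqslant0$. Then $p_e=\sum_{R\supseteq e}x_R$ and $z_Q=\sum_{R\supseteq Q}x_R$ form a profile of $B$ with value $\sum_Rx_R$.*

*Proof.* Condition (3) is clear. A rectangle that contains both links of a bend contains its block, so (4) follows by inclusion–exclusion among the rectangles containing $u$. The value is obtained by multiplying (1) by $x_R$ and summing. $\square$

## 3 The case without defects

We prove a more general statement, which is needed in Section 4. Fix any set $\mathcal F$ of additive blocks, and call a rectangle *admissible* if all blocks contained in it belong to $\mathcal F$. Let $\tau_{\mathcal F}$ and $\tau^*_{\mathcal F}$ be the optimal values of **RSP** and **RSP-Relax** when only admissible rectangles may be used. For binary matrices, leaving out a block amounts to putting a point hole at its centre. That partition problem was solved in polynomial time by Soltan and Gorpinevich [9].

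### 3.1 The primal solution

The first step is a converse of Lemma 1.

**Lemma 2.** *Let $B$ be a nonnegative integer matrix in which the blocks of $\mathcal F$ are additive. Let $(p,z)$ be an integral profile of $B$ with $z_Q=0$ for $Q\notin\mathcal F$. Then $\tau_{\mathcal F}(B)$ is at most the value of $(p,z)$.*

*Proof.* Over every cell $u$ we place a stack of *tiles* $(u,t)$, $1\leqslant t\leqslant b_u$. These are the vertices of a graph $G$. Neighbouring stacks are joined from the bottom in the horizontal direction, and from the top in the vertical direction:

1. For a horizontal link $e=\{u,v\}$, join $(u,t)$ to $(v,t)$ for $1\leqslant t\leqslant p_e$.
2. For a vertical link $f=\{u,v\}$, join $(u,b_u-t)$ to $(v,b_v-t)$ for $0\leqslant t<p_f$.

This is possible by (3). Every tile has at most one neighbour on each of its four sides.

A *turn* is a path consisting of one horizontal and one vertical edge. The tile $(u,t)$ is the middle vertex of a turn over the bend $\{e,f\}$ with pivot $u$ precisely if
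$$b_u-p_f<t\leqslant p_e.\tag{5}$$
By (4), there are no turns over blocks outside $\mathcal F$.

Let $Q\in\mathcal F$, and define $w_Q$ from the entries of $B$. Suppose $u\in Q$ lies in the horizontal link $e$ and the vertical link $f$ of $Q$. We give the tile $(u,t)$ the *level*
$$\lambda=t-w_Q(e)=w_Q(f)-(b_u-t).$$
The two expressions agree by (2). They show that every edge over a link of $Q$ joins tiles of equal level. The tiles of one level over $Q$, with the edges between them, form a *sheet*. A sheet has at most one tile over each cell, so it is a subgraph of a 4-cycle. We call it *bent* if it contains a turn.

By (5), the level of a bent sheet over $Q$ satisfies
$$\min_f\bigl(w_Q(f)-p_f\bigr)<\lambda\leqslant\max_e\bigl(p_e-w_Q(e)\bigr),$$
where $e$ and $f$ run over the horizontal and the vertical links of $Q$. The links attaining the two extremes form a bend. Hence, by (2) and (4), there are at most $z_Q$ bent sheets over $Q$. It follows that
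$$\Psi=\#\text{tiles}-\#\text{edges}+\#\text{bent sheets}$$
is at most the value of $(p,z)$.

Suppose that some bent sheet is not a 4-cycle. Then one of the two directions is represented in it by exactly one edge, and we delete this edge from $G$. The sheet ceases to be bent and no other sheet becomes bent, so $\Psi$ does not increase. We repeat this until every turn lies in a sheet that is a 4-cycle.

Call a maximal horizontal path of the resulting graph a *strip*, allowing single tiles. If one tile of a strip has a lower neighbour, then closing turns one after another shows that all its tiles have lower neighbours, and that these form a horizontal path. This path is a whole strip, by the same argument applied upwards. The same holds for upper neighbours. Thus every component is a full grid graph lying bijectively over a rectangle.

Each block of such a rectangle carries a turn, so the rectangle is admissible. The bent sheets in the component correspond bijectively to these blocks. By (1), the number of components is $\Psi$. Their rectangles add up to $B$. $\square$

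To find a good profile of $A$, we use a matching problem. The *gain* of a bend with pivot $u$ is
$$\gamma(e,f)=\mu(e)+\mu(f)-a_u.$$
An *$\mathcal F$-matching* is a set of bends, no two of which share a link, with at most one bend in each block of $\mathcal F$. Let $\nu$ be the largest total gain of an $\mathcal F$-matching, and put
$$V=\sum_ua_u-\sum_e\mu(e)+\nu,$$
where the second sum is over all links.

**Lemma 3.** *We have $\tau_{\mathcal F}(A)\leqslant V$.*

*Proof.* We build a network with a root $o$, a node for each link, and two nodes $Q^-,Q^+$ for each $Q\in\mathcal F$. With $e$ denoting horizontal and $f$ vertical links, the arcs are as follows.

1. The arcs $o\to e$, $f\to o$ and $Q^-\to Q^+$ have capacity 1 and profit 0.
2. For the links of $Q\in\mathcal F$, there are uncapacitated arcs $e\to Q^-$ and $Q^+\to f$, with profits $\mu(e)-w_Q(e)$ and $\mu(f)-w_Q(f)$.
3. For every bend $\{e,f\}$ in a block outside $\mathcal F$, there is an uncapacitated arc $e\to f$ with profit $\gamma(e,f)$.

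The directed cycles all pass through $o$ and correspond to the bends. By (2), the profit of a cycle is the gain of its bend. Hence the integral circulations correspond to the $\mathcal F$-matchings.

A maximum profit circulation problem with integer data and finite optimum has integral optimal primal and dual solutions, by total unimodularity [8, Chapter 19]. So the optimum is $\nu$. The dual solution assigns nonnegative integers with sum $\nu$ to the arcs of capacity 1. We write $s_e$, $s_f$ and $z_Q$ for these, and put $z_Q=0$ for $Q\notin\mathcal F$. Adding the dual constraints along a cycle gives
$$s_e+s_f+z_Q\geqslant\gamma(e,f)\qquad\text{for every bend }\{e,f\}\text{ in }Q.$$
Since $\gamma(e,f)\leqslant\min\{\mu(e),\mu(f)\}$, these inequalities remain true if, for every link $e$ of either direction, we replace $s_e$ by $\min\{s_e,\mu(e)\}$. Then $p_e=\mu(e)-s_e$ and $z$ form an integral profile of $A$ with value at most $V$, and Lemma 2 applies. $\square$

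### 3.2 The dual solution

The dual solution in [4] subtracts from 1 the number of sources of a small rectangle in an oriented grid. Ours has the same form, with the sources replaced by charges coming from an $\mathcal F$-matching.

For $u=(i,j)$ put $\kappa(u)=2a_u+i+j$. The two cells of a link $e$ have different values of $\kappa$, and the cell with the smaller value has entry $\mu(e)$. Among the $\mathcal F$-matchings of gain $\nu$, consider those with the most bends. Among these, choose $M$ so that the sum of $\kappa$ over the pivots of its bends is minimal.

We charge every bend of $M$ to its pivot. Every link not used by $M$ is charged to its cell with the smaller value of $\kappa$. Let $q(u)$ be the number of charges to $u$, and define
$$y_u=1-q(u).\tag{6}$$

**Lemma 4.** *We have $\sum_ua_uy_u=V$, and $\sum_{u\in R}y_u\leqslant1$ for every admissible rectangle $R$.*

*Proof.* An unused link $e$ contributes $\mu(e)$ to $\sum_ua_uq(u)$. A bend $\{e,f\}\in M$ contributes $\mu(e)+\mu(f)-\gamma(e,f)$. This gives the first claim.

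Every link in $R$ causes a charge to a cell of $R$, either by itself or through its bend in $M$. Two links in $R$ cause the same charge only if they form a bend of $M$. The block of this bend then lies in $R$, so it belongs to $\mathcal F$ and contains no other bend of $M$. Thus $\sum_{u\in R}q(u)$ is at least the number of links minus the number of blocks in $R$. The second claim now follows from (1). $\square$

**Lemma 5.** *We have $y_u\in\{0,\pm1\}$ for every cell $u$.*

*Proof.* Suppose $q(u)\geqslant3$. At most two horizontal and two vertical links contain $u$, and a bend with pivot $u$ uses one of each kind. So an unused horizontal link $\{u,v\}$ and an unused vertical link $\{u,v'\}$ are both charged to $u$. They form a bend $\beta$ of gain $a_u\geqslant0$.

By the choice of $M$, we cannot add $\beta$ to $M$. Hence the block of $\beta$ belongs to $\mathcal F$ and contains a bend $\beta'\in M$. The pivot of $\beta'$ must be the cell $u'$ opposite to $u$. By additivity,
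$$a_{u'}=a_v+a_{v'}-a_u\geqslant\max\{a_v,a_{v'}\},\qquad\kappa(u')=\kappa(v)+\kappa(v')-\kappa(u)>\kappa(u).$$
So $\beta'$ has gain $a_v+a_{v'}-a_{u'}=a_u$. Replacing $\beta'$ by $\beta$ preserves the gain and the size of $M$, and decreases the sum of $\kappa$. This is a contradiction. $\square$

### 3.3 Proof of the main theorem

Lemma 4 and weak duality give $V\leqslant\tau^*_{\mathcal F}(A)$. Together with Lemma 3, this proves the following min–max formula.

**Theorem 2.** *For every nonnegative integer matrix $A$ and every set $\mathcal F$ of additive blocks of $A$,*
$$\tau_{\mathcal F}(A)=\tau^*_{\mathcal F}(A)=\sum_ua_u-\sum_e\mu(e)+\nu.$$

Now suppose that $A$ has no defects, and let $\mathcal F$ be the set of all additive blocks. Then every rectangle contained in $P$ is admissible, so $\tau=\tau_{\mathcal F}$ and $\tau^*=\tau^*_{\mathcal F}$. Lemmas 4 and 5 supply the dual solution.

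**Theorem 3.** *Let $A$ be a nonnegative integer matrix without defects. Then $\tau(A)=\tau^*(A)$, and the restriction of (6) to $P$ is an optimal solution of **RSP-Dual** with values in $\{0,\pm1\}$.*

For these matrices, $\tau(A)$ is found by solving one circulation problem with $O(mn)$ nodes and arcs.

## 4 The general case

From now on, $A$ is an arbitrary nonnegative integer matrix and $\mathcal D$ is its set of defects. The first two subsections bound the gap from above. The third shows that the hypothesis of Theorem 3 is sharp.

### 4.1 An additive bound

**Theorem 4.** *We have $\tau(A)\leqslant\tau^*(A)+\sum_{Q\in\mathcal D}\mu(Q)$.*

*Proof.* Let $\mathcal F$ be the set of all additive blocks, and let $x$ be optimal for **RSP-Relax**. Cut every rectangle $R\subseteq P$ along the horizontal lines through the centres of the defects it contains, and give each part the weight $x_R$. The parts are admissible, and each defect in $R$ adds at most one part. The rectangles containing a given block $Q$ have total weight at most $\mu(Q)$. Hence
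$$\tau^*_{\mathcal F}(A)\leqslant\tau^*(A)+\sum_{Q\in\mathcal D}\mu(Q).$$
By Theorem 2, $\tau(A)\leqslant\tau_{\mathcal F}(A)=\tau^*_{\mathcal F}(A)$. $\square$

**Corollary 1.** *If the entries of $A$ are at most $H$, where $H\geqslant1$ is an integer, then $\tau(A)\leqslant(4H-3)\,\tau^*(A)$.*

*Proof.* We count corners, as in [5]. For a matrix $\mathbf 1_R$, the quantity $a+d-b-c$ is $\pm1$ on at most four blocks and zero on all others. It is linear in the matrix and has absolute value at least 1 on each defect of $A$. Therefore $|\mathcal D|\leqslant4\tau^*(A)$. A defect is not constant, so $\mu(Q)\leqslant H-1$ for $Q\in\mathcal D$. Now apply Theorem 4. $\square$

### 4.2 A logarithmic bound

To remove the dependence on the entries, we round with a common random threshold, a standard technique (see [1]). Let $\theta$ be uniform in $[0,1)$, and put
$$\rho(\xi)=\lfloor\xi+\theta\rfloor,\qquad\bar\rho(\xi)=-\rho(-\xi).$$
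Both maps are nondecreasing, fix the integers, commute with adding an integer, and have expectation $\xi$. For an integer $k$,
$$\xi+\xi'\leqslant k\quad\text{implies}\quad\bar\rho(\xi)+\rho(\xi')\leqslant k,\tag{7}$$
since $\rho(\xi')\leqslant\rho(k-\xi)=k-\bar\rho(\xi)$.

**Lemma 6.** *Suppose that $A$ has no defects, and let $S(1),\dots,S(n)$ be real numbers with $0\leqslant S(j)\leqslant a_{ij}$ for all $i,j$. Put $b_{ij}=a_{ij}-S(j)$ and $\tilde b_{ij}=a_{ij}-\rho(S(j))$. Then $\tilde B$ is a nonnegative integer matrix, and $\mathbb E\,\tau(\tilde B)\leqslant\tau^*(B)$.*

*Proof.* The first claim is clear. Let $\mathcal F$ be the set of additive blocks of $A$. These are also additive in $\tilde B$. By Lemma 1, an optimal fractional decomposition of $B$ gives a profile $(p,z)$ of value $\tau^*(B)$. A block $Q\notin\mathcal F$ contains a zero of $A$, hence of $B$, so $z_Q=0$.

For a horizontal link $e$, and for a vertical link $f$ in column $j$, put
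$$\tilde p_e=\bar\rho(p_e),\qquad\tilde p_f=\rho\bigl(p_f+S(j)\bigr)-\rho\bigl(S(j)\bigr).$$
These are nonnegative integers. They satisfy (3) for $\tilde B$, by (7) in the first case and by monotonicity in the second. For a bend whose pivot $u$ lies in column $j$, we have
$$\tilde p_e+\tilde p_f-\tilde b_u=\bar\rho(p_e)+\rho\bigl(p_f+S(j)\bigr)-a_u.\tag{8}$$
If its block $Q$ is not in $\mathcal F$, then (4) and (7) show that (8) is at most 0, and we put $\tilde z_Q=0$.

For $Q\in\mathcal F$, define $w_Q$ from $A$, and let $\alpha$ be the larger of the two numbers $p_e-w_Q(e)$ for the horizontal links of $Q$. By (2) and (4), each vertical link $f$ of $Q$, in column $j$ say, satisfies
$$p_f+S(j)-w_Q(f)\leqslant z_Q-\alpha.$$
Hence (8) is at most
$$\tilde z_Q:=\bar\rho(\alpha)+\rho(z_Q-\alpha)=\rho(z_Q-\alpha)-\rho(-\alpha),$$
which is a nonnegative integer.

Thus $(\tilde p,\tilde z)$ is an integral profile of $\tilde B$. The expectations of $\tilde b_u$, $\tilde p_e$ and $\tilde z_Q$ are $b_u$, $p_e$ and $z_Q$. The claim follows from Lemma 2. $\square$

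We combine this with the usual splitting of intervals along a binary tree. The estimate (10) below is similar to the geometric-series argument of Karloff, Korn, Makarychev and Rabani [5] for sparse decompositions with coefficients of arbitrary sign.

**Theorem 5.** *Let $r$ be the number of indices $i$ such that rows $i$ and $i+1$ contain a defect of $A$. If $r\geqslant1$, then*
$$\tau(A)\leqslant14\,\lceil\log_2(r+1)\rceil\;\tau^*(A).$$

*Proof.* Cutting between these pairs of rows divides $A$ into $r+1$ *slabs* without defects. Take a binary tree of height $h=\lceil\log_2(r+1)\rceil$ whose leaves are the slabs in order, and in which every inner node has two children. We identify each node with its interval of rows. A *piece* of an inner node $I$ is a rectangle with row set $I$. A *piece* of a leaf is a rectangle inside that slab.

By induction, an initial or final interval of a node of height $k$ splits into at most $k+1$ row sets of pieces. Any row interval lies in a leaf, or is the union of a final and an initial interval of two siblings. So every rectangle splits into at most $2h$ pieces. We obtain a fractional decomposition of $A$ into pieces, of total weight $W\leqslant2h\,\tau^*(A)$. Let $W_I$ be the weight of the pieces of the node $I$.

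For an inner node $I$, let $\varphi_I(j)$ be the weight of its pieces that meet column $j$, and put
$$S_I=\sum_{J\supseteq I}\varphi_J.$$
Write $I'$ for the parent of $I$, with $S_{I'}=0$ if $I$ is the root. For a leaf $L$, the pieces of $L$ add up to the matrix $B_L$ obtained from the slab by subtracting $S_{L'}$ from each row. Hence $\tau^*(B_L)\leqslant W_L$.

Now put $\tilde\varphi_I=\rho(S_I)-\rho(S_{I'})\geqslant0$, and let $\tilde B_L$ be obtained from the slab $L$ by subtracting $\rho(S_{L'})$ from each row. By telescoping, $A$ is the sum of the $\tilde B_L$ and of the matrices having $\tilde\varphi_I$ in each row of $I$ and zeros elsewhere.

We extend all rows by zeros in columns $0$ and $n+1$, and write $\Delta\varphi(j)=\varphi(j+1)-\varphi(j)$ for $0\leqslant j\leqslant n$. The level sets of a nonnegative integer vector $\varphi$ decompose it into $\frac12\sum_j|\Delta\varphi(j)|$ intervals. Therefore
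$$\tau(A)\leqslant\sum_{L\text{ leaf}}\tau(\tilde B_L)+\frac12\sum_{I\text{ inner}}\sum_j|\Delta\tilde\varphi_I(j)|.\tag{9}$$
By Lemma 6, the first sum has expectation at most $\sum_LW_L$.

For the second sum, let $\sigma_J(j)$ be the weight of the pieces of $J$ that have a side between columns $j$ and $j+1$. Then $\sum_j\sigma_J(j)=2W_J$, and $|\Delta\varphi_J|\leqslant\sigma_J$ for inner nodes $J$. Let $\|\cdot\|$ denote the distance to the nearest integer. For a child $J$ of $I$, we have
$$\|\Delta S_I(j)\|\leqslant\begin{cases}\|\Delta S_J(j)\|+\sigma_J(j)&\text{if }J\text{ is inner},\\ \sigma_J(j)&\text{if }J\text{ is a leaf}.\end{cases}$$
The first case holds because $S_J=S_I+\varphi_J$. The second holds because $S_I$ plus any row of $B_J$ is integral. When these inequalities are summed over all edges of the tree, each inner node occurs twice on the left and at most once on the right. Summing also over $j$, we get
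$$\sum_{I\text{ inner}}\sum_j\|\Delta S_I(j)\|\leqslant2W.\tag{10}$$

Put $\eta_I=\Delta\rho(S_I)-\Delta S_I$. If $\delta=\Delta S_I(j)$, then $\Delta\rho(S_I)(j)$ takes values in $\{\lfloor\delta\rfloor,\lfloor\delta\rfloor+1\}$ and has mean $\delta$. With $\{\delta\}$ the fractional part, it follows that
$$\mathbb E\,|\eta_I(j)|=2\{\delta\}(1-\{\delta\})\leqslant2\|\delta\|.$$
We have $\Delta\tilde\varphi_I=\Delta\varphi_I+\eta_I-\eta_{I'}$, and each $\eta_I$ occurs in at most three of these equations. By (10), the last term of (9) has expectation at most $\sum_{I\text{ inner}}W_I+6W$. Altogether, $\tau(A)\leqslant7W\leqslant14h\,\tau^*(A)$. $\square$

Since $r+1\leqslant m$ and we may transpose $A$, Theorems 3 and 5 give the logarithmic bound stated in the introduction.

### 4.3 Matrices with a single defect

**Theorem 6.** *Let $Q=\left(\begin{smallmatrix}a&b\\c&d\end{smallmatrix}\right)$ have positive integer entries with $a+d\ne b+c$. There is a nonnegative integer $6\times6$ matrix $A$ such that one block of $A$ equals $Q$, all other blocks contain a zero, and $\tau^*(A)\in\mathbb Z+\frac12$. In particular, $\tau(A)\geqslant\tau^*(A)+\frac12$.*

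*Proof.* The problem is invariant under reflections, so we may assume $a+d>b+c$. Then $a>c$ or $d>b$. After a rotation by $180^\circ$ if necessary, we have $a>c$. Put
$$\ell=\min\{b,d\}-1,\qquad s=b-\ell-\tfrac12,\qquad t=c-\tfrac12,\qquad K=s+t,\qquad g=a-b+\ell.$$
Then $\ell\geqslant0$, both $s$ and $t$ are positive, and $K$ is a positive integer. The integer $g$ equals $a-1$ or $a+d-b-1$, so $g\geqslant c$. Define
$$A=\begin{pmatrix}0&g&0&K&0&0\\0&a&b&K&K&0\\0&c&d&0&K&K\\K&K&0&K&K&0\\0&K&K&K&0&0\\0&0&K&0&0&0\end{pmatrix},\qquad
y=\frac12\begin{pmatrix}\cdot&1&\cdot&2&\cdot&\cdot\\\cdot&1&0&0&1&\cdot\\\cdot&-1&2&\cdot&0&2\\2&0&\cdot&1&1&\cdot\\\cdot&1&0&1&\cdot&\cdot\\\cdot&\cdot&2&\cdot&\cdot&\cdot\end{pmatrix},$$
where the dots mark the cells outside $P$. The only block contained in $P$ is $Q=[2,3]\times[2,3]$. Every other rectangle in $P$ therefore lies in one row or one column. Inspection of these rectangles and of $Q$ shows that $y$ is feasible for **RSP-Dual**.

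For a primal solution, use the following rectangles:

1. the seven maximal horizontal segments of $P$ that contain a cell marked $K$, each with weight $s$;
2. the seven maximal vertical segments of $P$ that contain a cell marked $K$, each with weight $t$;
3. the rectangles $Q$, $[1,2]\times\{2\}$, $[2,3]\times\{3\}$ and $\{(3,3)\}$, with weights $\frac12$, $g-t$, $\ell$ and $d-\ell-\frac12$, respectively.

All weights are nonnegative. Each cell marked $K$ receives $s+t$, and the cell $(1,2)$ receives $g$. The cells of $Q$ receive
$$s+g+\tfrac12=a,\qquad s+\ell+\tfrac12=b,\qquad t+\tfrac12=c,\qquad\tfrac12+\ell+\bigl(d-\ell-\tfrac12\bigr)=d.$$
So this is a fractional decomposition of $A$. The sum of $y$ over each of the listed rectangles is 1. By complementary slackness the decomposition is optimal, and
$$\tau^*(A)=7K+g+d-t\in\mathbb Z+\tfrac12.\qquad\square$$

For $Q=\left(\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right)$, this matrix is binary except for a single entry 2. Placing $k$ copies of it side by side, separated by zero columns, gives $\tau-\tau^*\geqslant k/2$ with $\sum_{Q\in\mathcal D}\mu(Q)=k$. So the coefficient 1 of the error term in Theorem 4 cannot be replaced by any constant below $\frac12$. Finally, Theorems 3 and 6 together give the following characterization.

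**Corollary 2.** *Let $\mathcal B$ be a set of nonnegative integer $2\times2$ matrices that includes all those with a zero entry. The integrality gap vanishes for every matrix whose blocks all belong to $\mathcal B$ if and only if every member of $\mathcal B$ with positive entries is additive.*
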